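# A PYTHAGOREAN PROOF FOR PROJECTION-FREE NON-SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgari and Neely showed that a $G$-Lipschitz convex function can be minimized over a convex set of radius $R$ to accuracy $3RG/\sqrt T$ with $T$ sub-gradients, $T$ linear optimizations and no projections. This note gives a simpler proof for the same algorithm, parameters and constant. When the two state variables are stacked into one vector, an iteration is a plain descent step followed by the removal of an orthogonal component. The textbook telescoping sum for projected sub-gradient descent therefore applies, and its last term can be chosen so that the sum directly bounds the error of the output. The argument needs no auxiliary lemma and also covers stochastic sub-gradients.

**Key words.** Projection-free optimization, non-smooth convex programming, sub-gradient method

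**MSC codes.** 90C25

## 1. Introduction

Consider minimizing a convex function $f$ over a compact convex set $\mathcal X\subset\mathbb R^n$, and put the origin at a minimizer. Projected sub-Gradient Descent (PGD) takes a scaled sub-gradient $v_k$ at its current point $z_k$ and obtains $z_{k+1}$ by projecting $z_k-v_k$ onto $\mathcal X$. Apart from feasibility, its analysis [5, Theorem 3.2] uses just one property of the projection:

$$\|z_{k+1}\|\le\|z_k-v_k\|. \tag{1.1}$$

On sets such as the nuclear-norm ball, projecting is much more expensive than optimizing a linear function. Asgari and Neely [1] designed a method that attains the rate of PGD with linear optimizations alone. We show that their method also satisfies (1.1), in $\mathbb R^{2n}$, and can be analyzed in the same way as PGD.

### 1.1. Main Result

We reprove the main theorem of [1], stated below as Theorem 3.1. The whole proof is Appendix A, and it rests on two observations.

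1. For the stacked state $z_k$ and the stacked oracle answers $v_k$, the vector $z_k-v_k$ is the hypotenuse of a right triangle with leg $z_{k+1}$. This gives (1.1).
2. The algorithm makes no linear optimization at time $T$, so one block of $v_T$ is free. If we fill it with a multiple of a sub-gradient at the output, then $\sum_k\langle v_k,z_k\rangle$ is at least $T$ times the error of the output.

The algorithm and its rate are due to Asgari and Neely. The contribution of this note is the proof.

### 1.2. History and Related Work

Replacing projections by linear optimizations goes back to Frank and Wolfe [7]. For non-smooth objectives, Thekumparampil, Jain, Netrapalli and Oh [12] first reached accuracy $\epsilon$ with $O(\epsilon^{-2})$ calls to both oracles, using Moreau smoothing and nested loops.

We know of two earlier analyses of the single-loop method studied here. The original one [1], extended to functional constraints in [2], rewrites the update as a proximal minimization. The simplest one we know is in the authors' 2026 revision [3, Theorem 1], where the linear-optimization answers are indexed one step earlier. It proves a regret inequality for optimistic gradient descent and applies it to a primal and a dual sequence. The table lists what each proof needs.

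| | Original proof [1] | Revised proof [3] | This note |
|---|---|---|---|
| Auxiliary inequalities | Three-point inequality; Young's inequality, twice | Optimistic regret inequality, twice | None |
| Coupling of the two state variables | Proximal reformulation and a drift identity | A prediction sequence and a shifted iterate sequence for each variable | One inner product is zero |
| Passing from query points to the output | Second average, Jensen, Lipschitz estimate, completing a square | Second average, Jensen, Lipschitz estimate, maximizing over a dual ball | One sub-gradient, placed in the same sum |

Several ingredients have precedents. Our $\|z_k\|^2$ is the quantity that already telescopes in [1]. Inequality (1.1) arises here from a forward–backward step in the sense of Passty [10], whose backward operator is skew-symmetric. Separating the skew part of a primal–dual problem is the model of Briceño-Arias and Combettes [4]. Linear-optimization answers serve as dual sub-gradients in Cox, Juditsky and Nemirovski [6]. Halbey, Welzel and Pokutta [8, Section 2] combine both oracles into one saddle operator for use in the ellipsoid method. We use no result from these papers, and we have not seen the two observations of Section 1.1 applied to this algorithm.

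## 2. Preliminaries

Norms and inner products on $\mathbb R^n$ and on $\mathbb R^{2n}=\mathbb R^n\times\mathbb R^n$ are Euclidean. We write $g\in\partial f(x)$, and call $g$ a sub-gradient of $f$ at $x$, when

$$f(x)\le f(y)+\langle g,x-y\rangle\qquad\text{for all }y\in\mathbb R^n. \tag{2.1}$$

A convex function $f:\mathbb R^n\to\mathbb R$ has a sub-gradient at every point [11, Theorem 23.4]. If $f$ is $G$-Lipschitz, then every sub-gradient satisfies $\|g\|\le G$, because $\|g\|^2\le f(x+g)-f(x)\le G\|g\|$.

### 2.1. Problem setup

The assumptions are those of [1]. Let $G,R>0$. The function $f:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. The set $\mathcal X$ is closed and convex, and lies within distance $R$ of a given point $x_1\in\mathcal X$. Its diameter $D$ thus satisfies $D\le 2R$. Fix a minimizer $x^*$ of $f$ over $\mathcal X$.

## 3. Projection-free Algorithm for Deterministic Optimization

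The method optimizes linear functions to produce feasible points $x_k$, and it queries sub-gradients at unconstrained points $y_k$. The vector $Q_k$ accumulates their differences.

---

**Algorithm 3.1** (Asgari and Neely [1])

Input: an integer $T\ge1$, parameters $\alpha,\eta>0$, and $x_1\in\mathcal X$. Set $y_1=x_1$ and $Q_0=0$.

For $k=1,\dots,T-1$:

1. $Q_k=Q_{k-1}+y_k-x_k$
2. $g_k\in\partial f(y_k)$
3. $x_{k+1}\in\operatorname{Argmax}_{x\in\mathcal X}\langle x,Q_k\rangle$
4. $y_{k+1}=(\alpha y_k+\eta x_{k+1}-\eta Q_k-g_k)/(\alpha+\eta)$

Output: $\bar x=\frac1T\sum_{k=1}^T x_k\in\mathcal X$.

---

**THEOREM 3.1** (Convergence of Algorithm 3.1; [1, Theorem 3.1]). *For every integer $T\ge1$, the parameters*

$$\alpha=\frac{G\sqrt T}{R},\qquad \eta=\frac{G}{2R\sqrt T}$$

*give*

$$f(\bar x)-f(x^*)\le\frac{3RG}{\sqrt T}.$$

*More generally, for all $\alpha,\eta>0$,*

$$f(\bar x)-f(x^*)\le\frac1{2T}\left(\alpha R^2+\frac{TG^2}{\alpha}+T\eta D^2+\frac{G^2}{\eta}\right). \tag{3.1}$$

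*Proof.* The proof is in Appendix A. ∎

One may always take $R=D$ when $D>0$. Then (3.1) with $\alpha=G\sqrt T/D$ and $\eta=G/(D\sqrt T)$ gives $2GD/\sqrt T$, which is also the guarantee of [2, 3]. In high dimension, the order $1/\sqrt T$ is optimal for methods based on linear optimization [9].

## 4. Projection-free Algorithm for Stochastic Optimization

Now let Line 2 return a random vector $g_k$ such that, for some $B\ge G$,

$$\mathbb E\{g_k\mid y_k\}\in\partial f(y_k),\qquad \mathbb E\{\|g_k\|^2\mid y_k\}\le B^2.$$

**THEOREM 4.1** (Stochastic sub-gradients; cf. [1, Theorem 4.1]). *Let $T\ge1$ and $\alpha=B\sqrt T/R$.*

*(i) If $\eta=G/(2R\sqrt T)$, then* $\ \mathbb E\{f(\bar x)\}-f(x^*)\le (BR+2GR)/\sqrt T$.

*(ii) If $\eta=B/(2R\sqrt T)$, then* $\ \mathbb E\{f(\bar x)\}-f(x^*)\le 3BR/\sqrt T$.

*Proof.* The proof is in Appendix B. ∎

Part (ii) is what the argument in [1, Appendix C] establishes. The statement printed in [1] has two apparent misprints, which we resolve in Appendix C below.

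## 5. Conclusions and Open Problems

In the notation of Appendix A, Algorithm 3.1 is the iteration

$$z_{k+1}=(I+S)^{-1}(z_k-v_k),\qquad S(a,b)=\sqrt{\eta/\alpha}\,(b,-a).$$

The map $(I+S)^{-1}$ is a rotation times a scalar smaller than one. It takes the place of the projection in PGD, which explains why one analysis serves both methods. This description depends on Euclidean geometry, so it does not address the mirror-descent extension asked for in [1].

## Appendix A. Proof of Theorem 3.1

Translating the problem translates every $x_k$ and $y_k$ and leaves $Q_k$ and $g_k$ unchanged, so assume $x^*=0$. For the analysis only, run Lines 1 and 2 also at $k=T$, pick $s\in\partial f(\bar x)$, and put $x_{T+1}=-s/\eta$. This point need not lie in $\mathcal X$. For $1\le k\le T$ define

$$z_k=\big(\sqrt\alpha\,y_k,\ \sqrt\eta\,Q_k\big),\qquad v_k=\big(g_k/\sqrt\alpha,\ \sqrt\eta\,x_{k+1}\big).$$

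**Pythagoras.** For $k<T$, Lines 4 and 1 say that

$$\alpha y_k-g_k=\alpha y_{k+1}+\eta Q_{k+1},\qquad Q_k-x_{k+1}=Q_{k+1}-y_{k+1}. \tag{A.1}$$

Equivalently,

$$z_k-v_k=z_{k+1}+\big(\eta Q_{k+1}/\sqrt\alpha,\ -\sqrt\eta\,y_{k+1}\big).$$

The two vectors on the right have inner product $\eta\langle y_{k+1},Q_{k+1}\rangle-\eta\langle Q_{k+1},y_{k+1}\rangle=0$. Hence $\|z_{k+1}\|\le\|z_k-v_k\|$. Summing the identity $2\langle v_k,z_k\rangle=\|z_k\|^2-\|z_k-v_k\|^2+\|v_k\|^2$ therefore gives

$$2\sum_{k=1}^T\langle v_k,z_k\rangle\le\|z_1\|^2+\sum_{k=1}^T\|v_k\|^2. \tag{A.2}$$

**Convexity.** By (2.1), first at $\bar x$ and then at $y_k$,

$$f(\bar x)\le f(y_k)+\langle s,\bar x-y_k\rangle\le f(0)+\langle g_k,y_k\rangle+\langle s,\bar x-y_k\rangle.$$

Sum over $k$, using $\sum_{k=1}^T(\bar x-y_k)=-Q_T$ and $s=-\eta x_{T+1}$:

$$T\big(f(\bar x)-f(0)\big)\le\sum_{k=1}^T\langle g_k,y_k\rangle+\eta\langle x_{T+1},Q_T\rangle\le\sum_{k=1}^T\langle v_k,z_k\rangle. \tag{A.3}$$

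The last step adds the terms $\eta\langle x_{k+1},Q_k\rangle$ for $k<T$. They are non-negative by Line 3, since $0\in\mathcal X$.

**Conclusion.** We have $Q_1=0$, $\|y_1\|\le R$, $\|g_k\|\le G$, $\|s\|\le G$, and $\|x_{k+1}\|\le D$ for $k<T$. So (A.2) and (A.3) give

$$2T\big(f(\bar x)-f(0)\big)\le\alpha R^2+\frac{TG^2}{\alpha}+T\eta D^2+\frac{G^2}{\eta},$$

which is (3.1). With the stated parameters and $D\le2R$, the right side is at most $(1+1+2+2)RG\sqrt T$. ∎

## Appendix B. Proof of Theorem 4.1

Keep the notation of Appendix A, with $g_T$ one further oracle answer used only in the analysis. Inequality (A.2) holds for arbitrary vectors $g_k$. Let

$$h_k=\mathbb E\{g_k\mid y_k\}\in\partial f(y_k),\qquad N=\sum_{k=1}^T\langle h_k-g_k,\ y_k-x^*\rangle.$$

Using $h_k$ in (2.1) gives (A.3) with $N$ added on the right. Thus, almost surely,

$$2T\big(f(\bar x)-f(x^*)\big)\le 2N+\alpha R^2+\frac1\alpha\sum_{k=1}^T\|g_k\|^2+T\eta D^2+\frac{G^2}{\eta}.$$

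Each $y_k$ is a fixed linear combination of the bounded $x_j$ and the square-integrable $g_j$. So each term of $N$ is integrable, and conditioning on $y_k$ shows that its mean is zero. Taking expectations with $\alpha=B\sqrt T/R$ gives

$$\mathbb E\{f(\bar x)\}-f(x^*)\le\frac{BR}{\sqrt T}+2\eta R^2+\frac{G^2}{2\eta T}.$$

Substituting $\eta$ proves (i). Together with $G\le B$, it also proves (ii). ∎

## Appendix C. The printed form of Theorem 4.1(ii)

Nothing above depends on this appendix. In [1], part (ii) is printed with $\eta=2B/(R\sqrt T)$ and the bound $3GD/(2\sqrt T)$, whereas the proof there ends with $3BR/\sqrt T$.

**The printed bound fails.** Take $\mathcal X=[-1,1]$, $x_1=0$ and $f(x)=\pm x$, so that $G=R=1$ and $D=2$. Fix a tie-breaking rule for Line 3. Let the oracle independently return $\pm1/p$ with probability $p$ and $0$ otherwise, so that $B^2=1/p$. With probability $(1-p)^{T-1}$ all answers are zero, and the output is then the same for both signs. For one of the signs its error is at least $1$. The expected error for that sign is at least $(1-p)^{T-1}$, which exceeds $3/\sqrt T$ when $T\ge10$ and $p$ is small.

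**The bound $3BR/\sqrt T$ holds for the printed $\eta$ too.** Put the origin at $x_1$, so that $z_1=0$, and set $x_{T+1}=x^*-s/\eta$. By (A.1) and $Q_1=0$, we have $\sum_{k=1}^T(g_k+\eta Q_k)=g_T-\alpha y_T$. The convexity step now reads

$$
\begin{aligned}
T\big(f(\bar x)-f(x^*)\big)&\le N+\sum_{k=1}^T\big(\langle g_k,y_k-x^*\rangle+\eta\langle x_{k+1}-x^*,Q_k\rangle\big)\\
&=N+\sum_{k=1}^T\langle v_k,z_k\rangle+\langle\alpha y_T-g_T,\ x^*\rangle.
\end{aligned}
$$

The first block of $z_T-v_T$ is $(\alpha y_T-g_T)/\sqrt\alpha$, so twice the last inner product is at most $\|z_T-v_T\|^2+\alpha R^2$. The derivation of (A.2) is valid for any origin, and it discarded the term $-\|z_T-v_T\|^2$. Retain that term, and use $\|x_{k+1}\|\le R$ for $k<T$ and $\|x_{T+1}\|\le R+G/\eta$. This gives

$$2T\big(\mathbb E\{f(\bar x)\}-f(x^*)\big)\le\alpha R^2+\frac{TB^2}{\alpha}+T\eta R^2+\frac{G^2}{\eta}+2GR.$$

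For $\alpha=B\sqrt T/R$ and $\eta=2B/(R\sqrt T)$, the right side is at most $\frac92BR\sqrt T+2BR$, which is at most $6BR\sqrt T$ when $T\ge2$. For $T=1$, the error is $f(x_1)-f(x^*)\le GR\le BR$. ∎
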